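# Min-d-Occur for Topics: The Sharp Price of High-Confidence Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary fixes a stream of $n\times n$ positive semidefinite matrices of norm at most $b$ whose sum has an eigenvalue at least $D$. We consider the problem of committing online to a unit vector, or *topic*, whose quadratic score on the rest of the stream is at least $d$. This extends the min-d-occur problem from elements to weighted combinations of elements.

We give an algorithm that fails with probability at most $(1+\varepsilon)(d+b)\ln n/D$, provided that $n$ and $D/((d+b)\ln^{12}n)$ exceed a constant depending on $\varepsilon$. When also $b=o(d)$ and $D/d=n^{o(1)}$, this is optimal, including the leading constant, even on streams of single elements. A polylogarithmic condition is necessary: for $D/d\le c\ln^2 n$, every algorithm almost always fails on some stream.

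For $k$ orthonormal topics, under a promise on the $k$-th eigenvalue, a second algorithm fails on an expected fraction $O((d+b)\log^2(2n/k)/D)$ of its selections. For $b\le d$ and large $n/k$, this locates the threshold for prediction up to a constant factor.

## 1 Introduction

Consider a stream of sets of words, such as search queries or the hash-tags of tweets. Jain and Galhotra (2014) asked for predictions about such a stream that carry a guarantee and need no statistical model. In their *min-d-occur* problem, $k$ of the $n$ elements are known to occur $D$ times each, and we must name $k$ elements that will each occur $d$ more times. Building on Awerbuch et al. (1996), they bound the failure probability by $O(kd\log n/D+1/n)$, and they ask how tight this is.

The trends that motivate this problem are often spread over many elements. A news story involves many words, none of which need be frequent, and items represented by embeddings may never repeat. In these cases we want to predict a direction in $\mathbb R^n$.

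**Definition 1. Topic-min-d-occur.** *Positive semidefinite $n\times n$ matrices $A_1,\dots,A_T$ with $\|A_t\|\le b$ are fixed in advance and revealed one at a time. A topic is a unit vector in $\mathbb R^n$. After any step $\tau$, an algorithm may irrevocably select a topic $v$. The selection succeeds if $\sum_{t>\tau}v^\top A_tv\ge d$.*

If $A_t$ is the diagonal indicator matrix of the $t$-th set, the score of a coordinate vector is its number of future occurrences. If $A_t=x_tx_t^\top$ for a feature vector $x_t$, the score is the future uncentered variance along $v$. As with elements, we need a promise that there is something to predict.

**Definition 2. Constrained topic-min-d-occur.** *Given that the $k$-th largest eigenvalue of $\sum_tA_t$ is at least $D$, select $k$ orthonormal topics, possibly at different times. A selection that is never made counts as a failure.*

Treating a net of the sphere as $e^{O(n)}$ elements gives failure probability $O(n(d+b)/D)$ for $k=1$. The natural hope is to replace $n$ by $\log n$, but there is an obstacle. No algorithm can guarantee an *expected* future score above $O(D/\log^2n)$ (Theorem 10). Methods that watch fixed candidates and select one in proportion to its current score bound the failure probability by roughly $d$ divided by the average score. They therefore give no bound better than $d\log^2n/D$.

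We show that the extra logarithm disappears at high confidence. Our algorithm adds to each candidate a small random combination of older directions. The sum is unlikely to stop scoring unless all of these directions stop together, and a packing argument limits how often that can happen.

**Contributions.**

1. For $k=1$, large $n$ and $D/(d+b)\ge C_\varepsilon\ln^{12}n$, we obtain failure probability at most $(1+\varepsilon)(d+b)\ln n/D$ (Theorem 5). For $b=o(d)$ and $D/d=n^{o(1)}$, streams of single elements already force this value (Theorem 9). In this range, arbitrary matrix streams are no harder than streams of single elements, to first order.
2. For every $k\le n$ and all parameters, we select $k$ orthonormal topics of which an expected fraction $O((d+b)\log^2(2n/k)/D)$ fail (Theorem 8). If $n/k\to\infty$ and $D/d\le c\ln^2(n/k)$, no algorithm can guarantee that a constant fraction succeed (Theorem 10).

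## 2 Related Work

Awerbuch et al. (1996) introduced the problem of picking a winner among $n$ options and obtained the logarithmic dependence on $n$. Jain and Galhotra (2014) treated $k$ concurrent selections. We use their basic observation that only the last $d$ occurrences of a candidate are bad moments to select it. Drucker (2013) and Qiao and Valiant (2019) also make guaranteed predictions about arbitrary sequences by choosing when to predict. We know of no earlier high-probability guarantee for an irrevocably chosen direction in an adversarial stream, beyond the net argument above.

Online PCA with regret guarantees (Warmuth and Kuzmin, 2008) allows a new direction at every step. We take the matrix exponential potential from that work and from Arora and Kale (2007). Boutsidis et al. (2015) and Karnin and Liberty (2015) add directions irrevocably, but they control reconstruction error and do not guarantee that a particular direction will be used again. Price and Xun (2024) approximate the top eigenvector of an adversarial stream under a spectral-ratio assumption. Like them, we split a trajectory into dyadic increments in the manner of the Rademacher–Menshov inequality.

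The matrix exponential is not monotone in the semidefinite order. Difficulties of this kind arise in online semidefinite optimization (Eghbali et al., 2018; Nikolov et al., 2026). A squared logarithm is also familiar from noncommutative martingale inequalities (Junge and Xu, 2005). In particular, the column John–Nirenberg inequality of Hong and Mei (2012), at exponent about $\log n$, is a dual counterpart of an expected score of order $D/\log^2n$. We therefore do not regard the exponent 2 itself as new. Our main result is that high-confidence prediction avoids it.

Three tools in Sections 5 and 6 come from this literature. Removing an eigenvector when it crosses a threshold goes back to Cuculescu (1971) and is also used by Karnin and Liberty. Lemma 7 adapts the resolvent proof of the weak-type inequality for triangular truncation (see Randrianantoanina, 1998). Theorem 10 uses the truncated Hilbert matrix (Kwapień and Pełczyński, 1970).

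| Symbol | Meaning |
|---|---|
| $\langle X,Y\rangle$ | $\operatorname{tr}(X^\top Y)$ |
| $d'$ | $d+b$ |
| $u$ | clock time, in $[0,1]$ |
| $S(u)$, $F(u)$ | sum of the stream before and after $u$ |
| $H(u)$ | normalized square root of the exponential weights |
| $I=[I^-,I^+)$ | a dyadic subinterval of $[0,1)$ |
| $\Delta_I$ | $H(I^+)-H(I^-)$ |

Table 1: Main notation.

## 3 Algorithm

We first treat $k=1$. The algorithm knows $n$ and $D$. It does not use $d$, $b$ or $T$. Fix an integer accuracy parameter $p\ge6$ and set
$$\Phi=n\ln^2n,\qquad \eta=\frac{\ln(n+\Phi)}{D},\qquad L=\lceil2\log_2n\rceil .$$
Let $K$ be the least power of two with $K\ge pL^2$, and let $g=1/(p^2(p+1)^2L^2K)$.

**The clock.** Skip zero matrices, and feed each $A_t$ at constant speed into a running sum $S$. The quantity
$$u=(\operatorname{tr}e^{\eta S}-n)/\Phi$$
increases strictly and continuously from 0. By the promise it reaches 1. We use $u\in[0,1]$ as time. A decision taken while $A_t$ is being fed is announced after step $t$.

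Write $\dot S=dS/du\succeq0$, and define
$$H(u)=\frac{e^{\eta S(u)/2}}{\sqrt\Phi},\qquad F(u)=\sum_{t=1}^TA_t-S(u),\qquad |Z|_u^2=\eta\operatorname{tr}\big(Z^\top\dot S(u)Z\big).$$
Thus $|\cdot|_u$ is a seminorm on matrices, and its square is the rate at which the columns of $Z$ score.

**Tiles.** Consider the dyadic intervals of lengths $2^{-1},\dots,2^{-L}$. Such an interval $I$ is *ripe* at time $u<1$ if $I^++p|I|\le u$. The *tiles* at time $u$ are the maximal ripe intervals. They have three properties.

- **(T1)** The children of a ripe interval are ripe. Hence the tiles partition an interval $[0,\sigma(u))$, where $0\le u-\sigma(u)\le(p+1)2^{-L}$.
- **(T2)** An interval $I$ is a tile from the time it ripens until its parent ripens or the clock reaches 1. We call this period the *window* of $I$. Its endpoints are multiples of $|I|$, and it lies in $[I^++p|I|,\ I^++(2p+1)|I|)$. So there are at most $p+1$ tiles of each length at any time.
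- **(T3)** Tile lengths do not increase from left to right, because every dyadic interval of length $|I|$ to the left of a ripe $I$ is ripe.

**Phases.** Draw $\theta$ uniformly from $(0,g)$. Divide the window of each $I$ into dyadic *slots* of length $|I|/K$. There are at most $(p+1)K$ of them. At a time $u$ in the slot starting at $s$, the tile $I$ is *hot* if
$$\int_s^u|\Delta_I|_w^2\,dw\ge\theta|I|,$$
and *cold* otherwise. The leftmost hot tile, if there is one, is the *leader*.

A *phase* $c$ is the nonempty set of times in one slot of $I$ at which $I$ leads. We write $I_c$ for this tile and $s_c$ for the start of the slot. Distinct phases are disjoint.

By (T3), the current slot of any tile to the left of $I$ contains the current slot of $I$. So if such a tile is hot, it stays hot until the slot of $I$ ends. It follows that a phase is an interval $[a_c,e_c)$, where $a_c$ is the moment in that slot at which $I_c$ becomes hot.

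**Bets.** A *bet* has a symmetric matrix $Z$, a weight $\omega$, and a period during which it is open. Phase $c$ has the following bets.

- The *main bet* has $Z=H(s_c)-H(I_c^-)$ and $\omega=s_c-I_c^-$. It is open throughout the phase.
- There is a *side bet* for each dyadic subinterval $J$ of the slot with $|J|=2^{-i}|I_c|/K$, $1\le i\le L$. It has $Z=\sqrt{pL}\,\Delta_J$ and $\omega=pL|J|$. It is open at the times $u\ge J^+$ of the phase.

The *reserve* of the phase is
$$\Gamma_c=\sum_I\frac{\Delta_I^2}{|I|},$$
where $I$ ranges over the dyadic intervals of lengths $2^{-1},\dots,2^{-L}$ with $I^+\le a_c<I^++(2p+1)|I|$. The sum has at most $(2p+1)L$ terms. Each bet $\beta$ of the phase is given the covariance
$$Y_\beta=Z^2+\frac{\omega}{p(2p+1)L}\,\Gamma_c .$$

Let $(y_i,f_i)$ be orthonormal eigenpairs of $Y_\beta$. Let $\mu_\beta$ be the law of $v=\sum_i\xi_i\sqrt{y_i}f_i$, where the $\xi_i$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Then
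$$\mathbb E\,vv^\top=Y_\beta,\qquad \|v\|^2\le3\operatorname{tr}Y_\beta. \tag{1}$$
Everything needed for a bet is known when it opens.

**Algorithm 1** High-confidence topic prediction

1. Draw $\theta$ as above, and draw $\zeta$ independently and uniformly from $(0,1-5/p)$.
2. Run the clock and maintain the open bets. Let $m(u)=\sum_{\beta\text{ open}}\eta\langle Y_\beta,\dot S(u)\rangle$.
3. Stop at the first $u$ with $\int_0^um=\zeta$.
4. Draw an open bet $\beta$ and a vector $v$ from the joint law $\eta\,v^\top\dot S(u)v\,\mu_\beta(dv)/m(u)$.
5. Select $v/\|v\|$.

## 4 Analysis

We first show that the algorithm always stops. We then bound its failure probability in terms of the phases whose reserve has little score left. Finally, we show that these phases have total weight close to 1 at most.

**Lemma 1.** *We have $\int_0^1|H(u)|_u^2\,du=1$, $\operatorname{tr}S(1)\le nD$, and $\|H(u')-H(u)\|_F^2\le u'-u$ for $u\le u'$.*

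*Proof.* Differentiating $\operatorname{tr}e^{\eta S(u)}=n+u\Phi$ gives $|H(u)|_u^2=1$. Also $e^{\eta\|S(1)\|}\le n+\Phi=e^{\eta D}$, so $\|S(1)\|\le D$.

For the last claim, put $P=\eta S(u)$ and $Q=\eta S(u')\succeq P$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ and monotonicity of eigenvalues give
$$\operatorname{tr}(e^{P/2}e^{Q/2})\ge\operatorname{tr}e^{(P+Q)/2}\ge\operatorname{tr}e^P .$$
Hence $\|e^{Q/2}-e^{P/2}\|_F^2\le\operatorname{tr}e^Q-\operatorname{tr}e^P=(u'-u)\Phi$. □

By Lemma 1, every bet has $\|Z\|_F^2\le\omega$, and every term of $\Gamma_c$ has trace at most 1. Therefore
$$\operatorname{tr}Y_\beta\le(1+1/p)\,\omega. \tag{2}$$
Let $\omega_c$ be the total weight of the bets of phase $c$. The side bets contribute at most $pL^2|I_c|/K\le|I_c|$, so $\omega_c\le s_c-I_c^++2|I_c|$. By (T2),
$$\omega_c\le(1+2/p)(a_c-I_c^+)\qquad\text{and}\qquad\omega_c\le(2p+3)|I_c|. \tag{3}$$

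**Lemma 2.** *If $n$ is large enough in terms of $p$, then $\int_0^1m(u)\,du\ge1-5/p$ for every $\theta\in(0,g)$.*

*Proof.* We write $H(u)=B(u)+C(u)+E(u)$, where $B$ is the part represented by open bets, $C$ comes from cold tiles, and $E$ is an error.

If there is no leader, let $B=0$, let $C$ be the sum of $\Delta_I$ over all tiles, and let $E=H(0)+H(u)-H(\sigma(u))$.

If $u$ lies in phase $c$, round $u$ down to a multiple $u'$ of $2^{-L}|I_c|/K$. Binary expansion splits $[s_c,u')$ into at most $L$ intervals $J$, each of which has an open side bet. Let
$$B=H(s_c)-H(I_c^-)+\sum_J\Delta_J,\qquad E=H(0)+H(u)-H(u'),$$
and let $C$ be the sum of $\Delta_I$ over the tiles to the left of $I_c$.

By Cauchy–Schwarz, during a phase
$$|B|_u^2\le(1+1/p)\Big(|H(s_c)-H(I_c^-)|_u^2+pL\sum_J|\Delta_J|_u^2\Big)\le(1+1/p)\,m(u).$$

The matrix $C(u)$ is a sum over at most $(p+1)L$ cold tiles. In each slot of $I$, the integral of $|\Delta_I|_u^2$ over the times when $I$ is cold is at most $\theta|I|$. The lengths of all possible tiles sum to at most $L$. Thus
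$$\int_0^1|C|_u^2\,du\le(p+1)L\cdot(p+1)K\cdot\theta L\le1/p^2 .$$

For the error, Lemma 1 gives
$$\int_0^1|H(0)|_u^2\,du\le\frac{n\eta D}{\Phi},\qquad\int_0^1|E(u)-H(0)|_u^2\,du\le n\eta D\,(p+1)2^{-L}.$$
Both tend to zero as $n\to\infty$, since $\eta D=O(\ln n)$. So $\int_0^1|E|_u^2\,du\le1/p^2$ for large $n$.

The triangle inequality now gives $\int_0^1|B|_u^2\,du\ge(1-2/p)^2$. Finally, $(1-2/p)^2/(1+1/p)\ge1-5/p$. □

Define the *cover* of phase $c$ as $\rho_c=\eta\langle\Gamma_c,F(e_c)\rangle$. It measures the score that the reserve will still receive after the phase ends.

We use the inequality of Carbery and Wright (2001, Theorem 8) in the following form. There is an absolute constant $C_0$ such that, for every random vector $\xi$ with a log-concave law, every nonnegative quadratic polynomial $Q$ with $\mathbb EQ(\xi)>0$, and every $y>0$,
$$\Pr[Q(\xi)\le y]\le C_0\sqrt{y/\mathbb EQ(\xi)}. \tag{4}$$
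Put $\kappa=64C_0^2\,p(2p+1)L\,\eta d'$.

**Lemma 3.** *Under the hypothesis of Lemma 2, for each $\theta$,*
$$\Pr[\text{failure}\mid\theta]\le\eta d'\,\frac{1+1/p}{1-5/p}\sum_c\omega_c\min\Big\{1,\sqrt{\kappa/\rho_c}\Big\}.$$

*Proof.* By Lemma 2 a selection is made. The law of $(u,\beta,v)$ is at most
$$(1-5/p)^{-1}\,\mathbf 1[\beta\text{ open at }u]\ \eta\,v^\top\dot S(u)v\ du\ \mu_\beta(dv).$$
The matrix being fed at time $u$ has norm at most $b$, so failure implies $v^\top F(u)v<d'\|v\|^2$.

Fix a bet $\beta$ of phase $c$ and a vector $v$. The function $v^\top F(u)v$ is nonnegative and has derivative $-v^\top\dot S(u)v\le0$. So the integral of $v^\top\dot Sv$ over the open times with $v^\top F(u)v<d'\|v\|^2$ is at most $d'\|v\|^2$. It is zero unless $v^\top F(e_c)v<d'\|v\|^2$. Therefore
$$\Pr[\text{failure}\mid\theta]\le\frac{\eta d'}{1-5/p}\sum_\beta\mathbb E_{v\sim\mu_\beta}\Big[\|v\|^2\,\mathbf 1\big[v^\top F(e_c)v<d'\|v\|^2\big]\Big].$$

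By (2), the term of a bet with weight $\omega$ is at most $(1+1/p)\omega$. For a second bound, (1) and (2) give $\|v\|^2\le4\omega$, while
$$\mathbb E\,v^\top F(e_c)v=\langle Y_\beta,F(e_c)\rangle\ge\frac{\omega\rho_c}{\eta\,p(2p+1)L}.$$
By (4), the term is at most $4\omega\Pr[v^\top F(e_c)v\le4d'\omega]\le\omega\sqrt{\kappa/\rho_c}$. Summing the smaller of the two bounds proves the lemma. □

The next lemma is the main step. Put $W=(p+1)(2p+3)KL$. This bounds the sum of $(2p+3)|I|$ over all pairs consisting of an interval $I$ and one of its slots.

**Lemma 4.** *For every $x>0$,*
$$\mathbb E_\theta\sum_{c:\ \rho_c<x}\omega_c\le1+\frac2p+W\min\{1,x/g\}.$$

*Proof.* For an interval $I$ and one of its slots, let $f=|I|^{-1}\int_{\text{slot}}|\Delta_I|_u^2\,du$. This number does not depend on $\theta$. The pair produces a phase only if $f\ge\theta$. Call that phase *marginal* if $f<\theta+x$.

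A given pair produces a marginal phase with probability at most $\min\{1,x/g\}$. By (3), the marginal phases have expected total weight at most $W\min\{1,x/g\}$.

Now fix $\theta$. If $c$ is not marginal, then, since $I_c$ becomes hot exactly at $a_c$,
$$\int_{a_c}^1|\Delta_{I_c}|_u^2\,du\ge x|I_c|. \tag{5}$$
Let $c'$ and $c$ be non-marginal phases with covers below $x$, and let $c'$ be the earlier one, so that $e_{c'}\le a_c$. We claim that $a_{c'}<I_c^+$.

Suppose not. Then (T2) gives $I_c^+\le a_{c'}\le a_c<I_c^++(2p+1)|I_c|$. So $\Delta_{I_c}^2/|I_c|$ is a term of $\Gamma_{c'}$. By (5), this term alone makes $\rho_{c'}\ge x$, a contradiction.

The intervals $[I_c^+,a_c]$ of the non-marginal phases with cover below $x$ are therefore pairwise disjoint. They lie in $[0,1]$, so by (3) these phases have total weight at most $1+2/p$. □

**Theorem 5.** *For every $\varepsilon>0$ there are $p$ and $C_\varepsilon$ with the following property. Suppose $n\ge C_\varepsilon$ and $D\ge C_\varepsilon(d+b)\ln^{12}n$. On every stream with $\lambda_1(\sum_tA_t)\ge D$, Algorithm 1 selects a topic, and the selection fails with probability at most*
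$$(1+\varepsilon)\,\frac{(d+b)\ln n}{D}.$$

*Proof.* We have $\min\{1,\sqrt{\kappa/\rho}\}=\int_0^1\mathbf 1[\rho<\kappa/y^2]\,dy$. By Lemma 4,
$$\mathbb E_\theta\sum_c\omega_c\min\Big\{1,\sqrt{\kappa/\rho_c}\Big\}\le1+\frac2p+W\int_0^1\min\Big\{1,\frac{\kappa}{gy^2}\Big\}dy\le1+\frac2p+2W\sqrt{\kappa/g}.$$
For fixed $p$ we have $W=O(L^3)$, $1/g=O(L^4)$ and $\kappa=O(L^2d'/D)$. The last term is therefore $O(L^6\sqrt{d'/D})$, which is at most $1/p$ when $C_\varepsilon$ is large. By Lemma 3, the failure probability is at most
$$\eta d'\,\frac{(1+1/p)(1+3/p)}{1-5/p}.$$
Since $\eta=(1+o(1))\ln n/D$, it suffices to choose first $p$ and then $C_\varepsilon$ large enough. □

## 5 Selecting $k$ Topics

Our second algorithm works for every $k$ and needs no lower bound on $D/d$. Its selections must be orthogonal, so each one changes the later candidates. The analysis has to control this effect without losing a factor of $k$.

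Replace each $A_t$ by the terms $xx^\top$ of its spectral decomposition. This gives a stream of vectors $x_1,x_2,\dots$ with $\|x_i\|^2\le b$. A topic selected at $x_i$ succeeds in the original stream if it scores at least $d'$ on the later vectors. Set
$$\ell=\lceil\log_2(n/k)\rceil+1,\qquad\Lambda=\frac{3D}{4(\ell+4)^2},\qquad q_r=\frac{3\cdot2^{r-\ell}}{\Lambda},\qquad\Lambda_r=\min\{\Lambda,3/q_r\}.$$
If $\Lambda<3b$, the bound of Theorem 8 is trivial and we select any $k$ orthonormal topics. Otherwise let $R\ge\ell$ be the largest index with $\Lambda_R\ge3b$. Then $q_rb\le1$ for $r\le R$, and $q_{R+1}b>1$.

The algorithm keeps subspaces $B_0,\dots,B_R$ and a matrix $M_r$ supported on each $B_r$. To *remove* a unit vector $v\in B_r$ means to replace $B_r$ by $B_r\cap v^\perp$ and $M_r$ by $(\mathrm{Id}-vv^\top)M_r(\mathrm{Id}-vv^\top)$.

**Algorithm 2** Prediction of $k$ topics

1. Set $B_0=\mathbb R^n$, all other $B_r=\{0\}$, and all $M_r=0$.
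2. For each vector $x$, and for $r=R,R-1,\dots,0$:
   - Let $y$ be the projection of $x$ onto $B_r$, and add $yy^\top$ to $M_r$.
   - With probability $q_r\|y\|^2$, remove $y/\|y\|$ and select it.
   - Otherwise, if $\|M_r\|\ge\Lambda_r$, remove a top eigenvector of $M_r$ and *promote* it: adjoin it to $B_{r+1}$ if $r<R$, and select it if $r=R$.
3. Halt as soon as $k$ topics have been selected.

At all times, $\mathbb R^n$ is the orthogonal sum of the $B_r$ and the span of the selections. In particular, the selections are orthonormal.

Let $E_r$ be the span of the vectors removed from $B_r$. It lies in the sum of the higher levels and the span of the selections, a space that only grows. Hence the vectors removed from $B_r$ are orthonormal and remain orthogonal to $B_r$. The space $B_r\oplus E_r$ also only grows. Its final dimension $N_r$ is the number of promotions into level $r$, with $N_0=n$. Let $N_{R+1}$ be the number of promotions from level $R$.

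After each update $\|M_r\|<\Lambda_r$. Indeed, removing $y/\|y\|$ erases the new term $yy^\top$, and after a promotion the bound follows from eigenvalue interlacing.

**Lemma 6.** *If $\lambda_k(\sum_tA_t)\ge D$, Algorithm 2 selects $k$ topics.*

*Proof.* Suppose it selects fewer. Then some unit vector $z$ orthogonal to all selections has $\sum_i\langle x_i,z\rangle^2\ge D$.

Let $y_i^r$ be the projection of $x_i$ at level $r$. Removing a selected vector leaves $z^\top M_rz$ unchanged. Promoting an eigenvector $v$ lowers it by at most $(\Lambda_r+b)\langle v,z\rangle^2$. The promoted vectors are orthonormal and orthogonal to the final $B_r$, so
$$\sum_i\langle y_i^r,z\rangle^2\le\Lambda_r+b\le\tfrac43\Lambda_r .$$
Because the levels are processed from the top down, $\langle x_i,z\rangle=\sum_r\langle y_i^r,z\rangle$. The triangle inequality gives
$$\sqrt D\le\sum_r\sqrt{4\Lambda_r/3}<(\ell+4)\sqrt{4\Lambda/3}=\sqrt D,$$
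a contradiction. □

Fix a level $r$ and write $y_i=y_i^r$. Call a processed index $j$ *bad* at this level if $\sum_{i>j}\langle x_i,y_j\rangle^2<d'\|y_j\|^2$, where the sum runs over the whole remaining stream.

**Lemma 7.** *In every execution, $\sum_{j\text{ bad}}\|y_j\|^2\le24d'N_r$.*

*Proof.* Let $m$ denote this sum. Let $z_i$ be the projection of $x_i$ onto $E_r$ just before level $r$ processes $x_i$. The properties of $B_r$ and $E_r$ give
$$\langle x_i,y_j\rangle=\langle y_i+z_i,y_j\rangle\quad(j<i),\qquad\langle z_i,y_j\rangle=0\quad(j\ge i).$$

Restrict all indices to the bad ones. Let $Y$ and $Z$ have rows $y_i$ and $z_i$. Let $U$ be the lower triangular matrix with $U+U^\top=YY^\top$, and put $G=U+ZY^\top$. Then $G$ is lower triangular, with entries $\langle x_i,y_j\rangle$ below the diagonal and $a_j=\|y_j\|^2/2\le d'/2$ on it. Hence $\|G\|_F^2\le\frac54d'm$.

Let $s=6d'$ and $V=(s\,\mathrm{Id}+U)^{-1}$. Since $\langle w,Uw\rangle=\frac12\|Y^\top w\|^2\ge0$, we have $\|V\|\le1/s$. Since $UV$ is triangular,
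$$\operatorname{tr}(UV)=\sum_j\frac{a_j}{s+a_j}\ge\frac{m}{13d'}.$$

For a unit vector $f$, put $w=Vf$. Then
$$\langle f,UVf\rangle=s\langle w,Uw\rangle+\|Uw\|^2\le\|sw+Uw\|^2=1 .$$
If moreover $Y^\top Vf=0$, then $\langle w,Uw\rangle=0$ and $Uw=Gw$, so $\langle f,UVf\rangle=\|GVf\|^2$. This condition defines a subspace of codimension at most $N_r$. Computing the trace in an orthonormal basis adapted to that subspace gives
$$\frac m{13d'}\le N_r+\frac{\|G\|_F^2}{s^2}\le N_r+\frac{5m}{144d'}.$$
Since $\frac1{13}-\frac5{144}>\frac1{24}$, the lemma follows. □

**Theorem 8.** *On every stream with $\lambda_k(\sum_tA_t)\ge D$, Algorithm 2 selects $k$ orthonormal topics. For every $d>0$, the expected number that fail is at most*
$$176\,k\,\frac{(d+b)\,(\log_2(n/k)+6)^2}{D}.$$

*Proof.* Let $n_r=\mathbb EN_r$. Let $s_r=q_r\,\mathbb E\sum_i\|y_i^r\|^2$, which is the expected number of selections made by a coin toss at level $r$. Thus $\sum_rs_r\le k$.

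A promotion lowers $\operatorname{tr}M_r$ by at least $\Lambda_r$, and no removal raises it. Hence $n_{r+1}\le s_r/(q_r\Lambda_r)$. Using this for $r<\ell$, and the definition of $\ell$, we get
$$\sum_{r=1}^{\ell}q_rn_r\le\frac{2k}\Lambda,\qquad q_0n_0\le\frac{3k}{2\Lambda}.$$
For $r\ge\ell$ we have $3n_{r+1}\le s_r\le n_r-n_{r+1}$, so $q_{r+1}n_{r+1}\le q_rn_r/2$. Altogether $\sum_{r=0}^{R+1}q_rn_r\le5.5k/\Lambda$.

The stream is fixed, so whether an index is bad is determined before its coin is tossed. By Lemma 7, coin tosses at level $r$ produce at most $24d'q_rn_r$ failures in expectation. Promotions from level $R$ produce at most $n_{R+1}\le d'q_{R+1}n_{R+1}$. The total is at most $132\,d'k/\Lambda=176\,d'k(\ell+4)^2/D$. □

## 6 Lower Bounds

Both constructions are distributions over streams, so they apply to randomized algorithms. Padding with zero matrices shows that knowing $T$ does not help.

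### 6.1 Streams of single elements

We adapt the usual construction with decoys that stop at random. The decoys appear one after another, and their identities are hidden, so that mixing elements does not help.

**Theorem 9.** *Let $k=b=1$, $d\ge1$ and $\alpha=D/d$. Suppose that $n\to\infty$, $\alpha/\ln n\to\infty$ and $\alpha=n^{o(1)}$. Every algorithm fails with probability at least $(1-o(1))\ln n/\alpha$ on some stream of singleton sets that satisfies the promise.*

*Proof.* Put $\gamma=1/\ln n$, $N=\lfloor\gamma^2n/(4\alpha)\rfloor$ and $\lambda=\ln(\gamma^2N)/D$. Then $\lambda d=(1-o(1))\ln n/\alpha$.

Choose $N$ distinct elements uniformly, in random order. Each in turn appears in a consecutive run. It appears once, and after each appearance it appears again with probability $e^{-\lambda}$, up to $\lceil D\rceil\le2D$ appearances. A run reaches full length with probability at least $e^{-\lambda D}$. So the promise fails with probability at most $\exp(-Ne^{-\lambda D})=e^{-\ln^2n}=o(1/\alpha)$.

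Condition on the algorithm's coins and on the prefix it has read when it selects $v$. Earlier runs contribute nothing to the future score. The current run, if any, contributes at most $(1-\gamma)d$ with probability at least $1-e^{-\lambda(1-\gamma)d}$.

Later runs contribute at most $2D\sum_ev_e^2$, where $e$ ranges over their elements. Each of these elements is uniform among at least $n/2$ unseen ones, independently of the length of the current run. So this bound has mean at most $4DN/n\le\gamma^2d$, and it is below $\gamma d$ with probability at least $1-\gamma$.

The failure probability is therefore at least $(1-\gamma)(1-e^{-\lambda(1-\gamma)d})=(1-o(1))\ln n/\alpha$. Discarding the streams that violate the promise changes this by $o(1/\alpha)$. □

### 6.2 Streams of vectors

Write $h_t=1+\frac12+\dots+\frac1t$.

**Theorem 10.** *Let $m=\lfloor\sqrt{n/k}\rfloor\ge3$ and $b,D>0$. There is a distribution on rank-one streams satisfying the promise for $k$, under which every topic selected by any algorithm has expected future score $O(D/\ln^2m)$. If $d\ge36D/\ln^2(m/2)$, each selection succeeds with probability at most $h_m^2/m$.*

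*Proof.* The stream consists of $k$ independent blocks, presented in turn on disjoint sets of $m^2$ coordinates. In each block, divide the coordinates into $m$ groups of size $m$. Let $f_s$ be a uniformly random coordinate vector from group $s$, chosen independently, and put
$$x_t=\sum_{s\le t}\frac{f_s}{t-s+1},\qquad t=1,\dots,m.$$
With $\gamma=2D/\ln^2(m/2)$, present each $\gamma x_tx_t^\top$ in equal pieces of norm at most $b$.

The unit vector $m^{-1/2}\sum_sf_s$ scores $\gamma\sum_th_t^2/m\ge D$. There is one such vector in each block, so the promise holds.

Suppose $v$ is selected when the last piece read belongs to $x_\tau$ in some block. The future score is at most $\gamma$ times the squared norm of the sequence of inner products of $v$ with $x_\tau$ and all later vectors. We split this sequence into two parts.

The first part comes from the coordinates $f_s$, $s\le\tau$, of the current block. It is absent if nothing has been read. These coordinates enter with coefficients $1/(i+j+1)$, where $i=t-\tau\ge0$ and $j=\tau-s\ge0$. By Hilbert's inequality this matrix has norm at most $\pi$, so the first part has norm at most $\pi$.

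The second part comes from the vectors $f_s$ not yet seen, in this block or later ones. It has norm at most $h_m\nu$, where $\nu^2$ is the sum of $\langle v,f_s\rangle^2$ over these vectors. Given the past, each is still uniform in its group, so $\mathbb E\nu^2\le1/m$.

The future score is thus at most $\gamma(\pi+h_m\nu)^2$, which has mean $O(\gamma)$. It is below $18\gamma$ unless $h_m\nu\ge1$. By Markov's inequality, that event has probability at most $h_m^2/m$. □

**Corollary 11.**

*(a) Let $k=1$ and $n\to\infty$, with $b=o(d)$, $D/(d\ln^{12}n)\to\infty$ and $D/d=n^{o(1)}$. The optimal worst-case failure probability is $(1+o(1))\,d\ln n/D$.*

*(b) Let $b\le d$ and $n/k\to\infty$. The optimal worst-case expected fraction of successful topics tends to 1 if $D/(d\ln^2(n/k))\to\infty$. It tends to 0 if $D/d\le\ln^2(n/k)/150$.*

*Proof.* Part (a) follows from Theorem 5 and from Theorem 9 after scaling to $b=1$. Part (b) follows from Theorems 8 and 10. □

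## 7 Discussion

Guaranteed prediction extends from elements to directions, and the extension has two regimes. Reliable prediction needs $D/d$ of order at least $\log^2n$, compared with $\log n$ for elements. In the range of Corollary 11(a), the difference vanishes and the optimal failure probability is $(1+o(1))\,d\ln n/D$.

Two gaps remain. For $k=1$, $b\le d$ and $D/d$ between $\ln^2n$ and $\ln^{12}n$, our upper and lower bounds on the failure probability differ by a factor of order $\log n$. We expect that the exponent 12 can be reduced. For $k>1$ we have found the threshold, but not the sharp failure probability at high confidence.

The results assume exact real arithmetic, and we have not optimized time or memory. They also assume that the stream is fixed in advance. Some such assumption is needed, since an adversary who sees the selected topic can make the rest of the stream orthogonal to it.
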